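# A Scaling Proof of the Existence of Transform Network Codes for Acyclic Networks with Delay

Claude

*Autonomous unpublished manuscript*

*Abstract*—A cyclic prefix and a finite-field discrete Fourier transform (DFT) split an acyclic network with delay into $n$ instantaneous networks, provided that the DFT length $n$ exceeds the delay spread. Bavirisetti, Abhinav, Prasad and Rajan proved that this scheme can meet the sink demands if and only if an ordinary linear network code meets them with a determinant polynomial $f(D)$ not divisible by $D-1$. We give a short, self-contained proof. Scaling the local encoding kernels turns the transfer matrix $M(D)$ into $M(\lambda D)$, and each direction then follows by counting the roots of a polynomial. The same argument shows that the condition on $f(D)$ can be dropped, as long as the field may be extended and the kernels rescaled. With the same freedom, every length that exceeds the delay spread and is not divisible by the characteristic can be used.

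## I. INTRODUCTION

Coding at the nodes of a network can give higher rates than routing [1], and linear codes attain the multicast capacity [2]. Koetter and Médard [3] expressed linear solvability through zero-interference and invertibility conditions on a transfer matrix. When the links have delays, this matrix depends on a delay variable $D$, and each sink receives a mixture of different *generations*, that is, of symbols produced at different times.

Bavirisetti, Abhinav, Prasad and Rajan [4] separated the generations by a DFT and a cyclic prefix, with no memory at the intermediate nodes. Their central result [4, Theorem 3] is that a feasible transform network code exists exactly when there is a feasible network code with $(D-1)\nmid f(D)$. Here $f(D)$ is the product of the determinants of the matrices that the sinks must invert. The extended version [5] retains this condition and the same preparatory results. We know of no different proof.

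The argument in [4] fixes the code and looks for a group of roots of unity that contains no zero of $f$. It passes to the splitting field of $f$, factors the order of its multiplicative group, and constructs a further extension whose group order has a new prime factor. It then compares orders of elements. For the converse, it expands a product of three block matrices and matches the result with a block circulant matrix.

We instead fix the roots of unity and move the zeros of $f$, by scaling the code with a single constant $\lambda$. Only finitely many values of $\lambda$ fail. The substitution itself has precedents. Prasad and Rajan [6, Proposition 2] absorb a field value of the delay variable into the kernels, to obtain a code for the delay-free network. Cooklev, Dogan, Cintra and Yildiz [7] use a generalized prefix to shift the spectral nulls of a wireless channel away from the OFDM subcarriers. Choosing coefficients outside the zero set of a polynomial is the standard method of [3].

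Applying these ideas to the transform approach gives the following.

- We prove [4, Theorem 3] in full, with one root count in each direction. The proof needs no splitting field, prime factorization or block matrix calculation, and it assumes no result of [4] or [5].
- The same proof removes the condition $(D-1)\nmid f(D)$. After a field extension and a scaling, any feasible network code gives a feasible transform network code. The length can be any prescribed integer that exceeds the delay spread and is not divisible by the characteristic.
- The construction in [4] leaves the kernels unchanged when $f(1)\ne0$, although the theorem does not assert this. We recover this property separately in a few lines.

Section II fixes the model. Section III describes the transform and states the existence theorem, followed by an example. Section IV discusses the scope of the result. The proofs are in the appendices.

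*Notations:* All codes are over finite fields of one fixed, arbitrary characteristic $p$. The multiplicative group of a field $K$ is $K^*$, and the order of an element means its order in this group. We write $[A]_{kl}$ for the $(k,l)$ entry of a matrix $A$.

## II. SYSTEM MODEL

We use the model of [3], [4]. Let $\mathcal G$ be a finite directed acyclic graph. Each link $e$ carries one $\mathbb F_q$-symbol per time slot and has an integer delay $\delta(e)\ge0$. The sources generate the input processes $x_1(D),\dots,x_\mu(D)$, written as power series in $D$. The set of connections $\mathcal C$ specifies the $\nu_j$ inputs demanded by sink-$j$, for $1\le j\le r$, and sink-$j$ forms $\nu_j$ outputs.

A *network code* is a choice of time-invariant *local encoding kernels* (LEKs) $a_{l,e},\,b_{e',e},\,c_{e,k}\in\mathbb F_q$. The process on link $e$ and the $k$th output are

$$Z_e(D)=D^{\delta(e)}\Big(\sum_l a_{l,e}\,x_l(D)+\sum_{e'}b_{e',e}\,Z_{e'}(D)\Big),\qquad y_k(D)=\sum_e c_{e,k}\,Z_e(D).$$

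The first two sums run over the inputs generated at the tail of $e$ and the links entering that node. The third runs over the links entering the sink that forms $y_k$.

Let $\delta(P)$ be the total delay of a path $P$. Let $d'_{min}$ and $d'_{max}$ be its least and greatest values over all source-to-sink paths. The *delay spread* $d_{max}=d'_{max}-d'_{min}$ does not depend on the LEKs. As in [4], we discard the delay common to all outputs. Expanding the recursion then gives the *transfer matrix* $M(D)=\sum_{d=0}^{d_{max}}M^{(d)}D^d$ from inputs to outputs, with entries

$$[M(D)]_{kl}=\sum_{P=(e_1,\dots,e_h)} a_{l,e_1}\,b_{e_1,e_2}\cdots b_{e_{h-1},e_h}\,c_{e_h,k}\;D^{\delta(P)-d'_{min}}. \tag{1}$$

The sum is over the paths from the source of $x_l$ to the sink of $y_k$.

In the rows belonging to sink-$j$, the columns of the demanded inputs form a square matrix $M'_j(D)$. We call the other entries of those rows *interference entries*. Put

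$$f(D)=\prod_{j=1}^r\det M'_j(D).$$

A code is a *feasible network code* for $(\mathcal G,\mathcal C)$ if it has the following two properties.

1) *Zero-Interference:* Every interference entry is the zero polynomial.
2) *Invertibility:* Every $M'_j(D)$ is invertible over $\mathbb F_q(D)$. Equivalently, $f(D)$ is not the zero polynomial.

## III. TRANSFORM NETWORK CODES BY SCALING

We first describe the scheme of [4]. Suppose that the field of the code contains an element $\alpha$ of order $n$, where, throughout the paper, $n>d_{max}$. The DFT matrix $F=[\alpha^{st}]_{0\le s,t<n}$ is a Vandermonde matrix with distinct nodes, so it is invertible.

For each of its processes, a source lists $n$ generations, latest first, and multiplies this list by $F$. It transmits the result, preceded by a cyclic prefix of $d_{max}$ symbols. Let $U_t$ be the vector of all $\mu$ input symbols of generation $n-1-t$. The vector transmitted at time $\tau$ is then

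$$X^{(\tau)}=\sum_{t=0}^{n-1}\alpha^{(n-1-\tau)t}\,U_t,\qquad -d_{max}\le\tau<n. \tag{2}$$

The negative times are the prefix: since $\alpha^n=1$, (2) gives $X^{(\tau)}=X^{(\tau+n)}$ for $\tau<0$.

The sinks keep the outputs $Y^{(\tau)}$ for $0\le\tau<n$ and apply $F^{-1}$ to each output process. In other words, they compute the unique vectors $W_0,\dots,W_{n-1}$ with

$$Y^{(\tau)}=\sum_{t=0}^{n-1}\alpha^{(n-1-\tau)t}\,W_t,\qquad 0\le\tau<n. \tag{3}$$

The following lemma is the usual OFDM identity. It corresponds to equation (14) of [4].

*Lemma 1:* $W_t=M(\alpha^t)\,U_t$ for $0\le t<n$.

*Proof:* See Appendix A. ∎

The $n$ instantaneous networks therefore have the transfer matrices $M(\alpha^t)$, whose blocks are written $\hat M_{ij}^{(n-1-t)}$ in [4]. Following [4], we call the LEKs together with $\alpha$ a *feasible transform network code* of length $n$ if the following hold for all $0\le t<n$.

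1) *Zero-Interference:* Every interference entry vanishes at $\alpha^t$.
2) *Invertibility:* Every $M'_j(\alpha^t)$ is nonsingular. Equivalently, $f(\alpha^t)=\prod_j\det M'_j(\alpha^t)\ne0$.

### A. Existence of feasible transform network codes

The next lemma lets us move the zeros of $f$.

*Lemma 2:* Let a network code over $\mathbb F_q$ have transfer matrix $M(D)$. Let $K$ be a finite extension of $\mathbb F_q$, and let $\lambda\in K^*$. Then there is a network code over $K$, on the same network with the same delays, whose transfer matrix is $M(\lambda D)$.

*Proof:* See Appendix B. ∎

In the following theorem, the equivalence of (b) and (c) is [4, Theorem 3].

*Theorem 1:* Let $(\mathcal G,\mathcal C)$ be an acyclic network with delay and an arbitrary set of connections. The following statements are equivalent, where the finite field of characteristic $p$ may differ from one statement to another.

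- (a) There is a feasible network code.
- (b) There is a feasible network code with $(D-1)\nmid f(D)$.
- (c) There is a feasible transform network code of some length $n>d_{max}$.

When they hold, there is a feasible transform network code of every length $n>d_{max}$ with $p\nmid n$.

*Proof:* See Appendix C. ∎

*Remark 1:* In [4], the length is taken to satisfy $n\gg d_{max}$. Theorem 1 covers any such requirement. It deduces (b) from a transform code of any length $n>d_{max}$, and it produces arbitrarily long transform codes from (b). In particular, the fraction $d_{max}/(n+d_{max})$ of time spent on the prefix can be made arbitrarily small.

*Remark 2:* Start from a feasible code over $\mathbb F_q$ with polynomial $f$. The proof works in every finite extension $K$ such that

$$n \text{ divides } |K|-1\qquad\text{and}\qquad |K|-1>n\deg f. \tag{4}$$

Choose $\kappa\in\{\deg f+1,\ \deg f+2\}$ with $p\nmid\kappa$. Infinitely many $m$ satisfy $q^m\equiv1\pmod\kappa$, and for each of them (4) holds with $K=\mathbb F_{q^m}$ and $n=(q^m-1)/\kappa$. Thus, for infinitely many lengths $n$, a field with at most $(\deg f+2)n+1$ elements suffices. Its degree over $\mathbb F_q$ is logarithmic in $n$, whereas the complexity estimate in [4, Remark 3] uses an extension of degree at least $n$.

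If $f(1)\neq0$ and we are free to choose the length, the LEKs can be left unchanged. The next result shortens the comparison of orders in [4] by taking $n$ prime. Theorem 1 does not depend on it.

*Proposition 1:* Let a feasible network code over $\mathbb F_q$ satisfy $f(1)\ne0$. For all but at most $\deg f$ of the primes $n>d_{max}$ with $n\ne p$, the same LEKs give a feasible transform network code of length $n$ over a finite extension of $\mathbb F_q$.

*Proof:* See Appendix D. ∎

The following example shows that passing from (a) to (b) can require a field extension. Like [6, Example 2], it is built on the $\binom42$ combination network.

*Example 1:* Two sources $s_1,s_2$ generate one process each. Both have links to each of four nodes $v_1,\dots,v_4$, and each $v_i$ has a single outgoing link, to a node $w_i$. Each of the six pairs of nodes $w_i$ feeds one sink, which demands both processes. The link from $s_2$ to $v_4$ has delay 2 and all other links have delay 1. Thus $d_{max}=1$, and there are no interference entries.

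Over $\mathbb F_2$, let $v_1$ forward $x_1$, let $v_2$ forward $x_2$, and let $v_3$ and $v_4$ add their incoming symbols. Let the nodes $w_i$ and the sinks pass on what they receive. The matrices $M'_j(D)$ then consist of the six pairs of rows among

$$(1,0),\quad(0,1),\quad(1,1),\quad(1,D).$$

Hence $f(D)=D(D+1)$, and the code is feasible.

However, every binary code on this network has $f(1)=0$. At $D=1$, the four links $(v_i,w_i)$ carry linear forms given by four vectors of $\mathbb F_2^2$. Two of these vectors are linearly dependent, so the sink fed by that pair has a singular matrix.

Now let $\lambda$ generate $\mathbb F_{4^m}^*$, where $m\ge2$, and put $\alpha=\lambda^3$ and $n=(4^m-1)/3$. Since 3 divides the order of $\lambda$, no element $\lambda\alpha^t=\lambda^{3t+1}$ equals 1. Hence $f(\lambda\alpha^t)\ne0$ for all $t$. Lemma 2 therefore turns the binary code above into a feasible transform network code of length $n$ over a field with $3n+1$ elements.

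## IV. DISCUSSION

The factor $D-1$ appears in [4] because every group of roots of unity contains 1. It obstructs a particular choice of LEKs, but Theorem 1 shows that it is no obstruction for the network once field extensions are allowed. The theorem concerns time-invariant scalar linear codes that satisfy the zero-interference conditions. We have not treated the alignment schemes of [4, Section IV], which address networks where those conditions fail. We also do not claim that the field size in (4) is the smallest possible.

## APPENDIX A
## PROOF OF LEMMA 1

*Proof:* For $0\le\tau<n$ and $0\le d\le d_{max}$, the time $\tau-d$ lies in the range of (2). Therefore

$$Y^{(\tau)}=\sum_{d=0}^{d_{max}}M^{(d)}X^{(\tau-d)}=\sum_{t=0}^{n-1}\alpha^{(n-1-\tau)t}\Big(\sum_{d=0}^{d_{max}}M^{(d)}\alpha^{td}\Big)U_t.$$

The inner sum is $M(\alpha^t)$, and the claim follows from the uniqueness in (3). ∎

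## APPENDIX B
## PROOF OF LEMMA 2

*Proof:* Multiply every $a_{l,e}$ and every $b_{e',e}$ by $\lambda^{\delta(e)}$, and every $c_{e,k}$ by $\lambda^{-d'_{min}}$. The term of a path $P$ in (1) is then multiplied by $\lambda^{\delta(P)-d'_{min}}$. This is the same as replacing $D$ by $\lambda D$. ∎

## APPENDIX C
## PROOF OF THEOREM 1

*Proof:* *(a) implies (c), for every length $n>d_{max}$ with $p\nmid n$:* Take a feasible network code over $\mathbb F_q$, with polynomial $f$. Since $q$ is a unit modulo $n$, there are arbitrarily large $m$ with $q^m\equiv1\pmod n$. Hence some $K=\mathbb F_{q^m}$ satisfies (4), and the cyclic group $K^*$ has an element $\alpha$ of order $n$. The polynomial

$$g(D)=\prod_{t=0}^{n-1}f(\alpha^tD)$$

is nonzero and has degree $n\deg f<|K^*|$. So $g(\lambda)\ne0$ for some $\lambda\in K^*$.

By Lemma 2, there is a code with transfer matrix $M(\lambda D)$. Its interference entries are still zero. Its determinant polynomial is $f(\lambda D)$, which vanishes at no $\alpha^t$ because $g(\lambda)\ne0$. Together with $\alpha$, it is a feasible transform network code of length $n$.

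*(c) implies (b):* Keep the LEKs of the transform code. Each interference entry has degree at most $d_{max}<n$ and vanishes at the $n$ distinct points $\alpha^t$, so it is the zero polynomial. Invertibility at $t=0$ gives $f(1)\ne0$. Thus $f$ is nonzero and $(D-1)\nmid f(D)$.

*(b) implies (a):* This is immediate. ∎

## APPENDIX D
## PROOF OF PROPOSITION 1

*Proof:* Exclude the primes that occur as the order of a nonzero root of $f$ in the algebraic closure $\overline{\mathbb F}_q$. There are at most $\deg f$ of them. For any other prime $n>d_{max}$ with $n\ne p$, take $\alpha\in\overline{\mathbb F}_q$ of order $n$. For $1\le t<n$, the element $\alpha^t$ also has order $n$, so $f(\alpha^t)\ne0$. For $t=0$, we have $f(1)\ne0$ by hypothesis. The interference entries are zero polynomials, so the LEKs and $\alpha$ form a feasible transform network code over $\mathbb F_q(\alpha)$. ∎
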